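# Tight Memory Bounds for Learning the Prior of a Bayesian Nonparametric Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian count-min sketch of Cai, Mitzenmacher and Adams models a stream as a sample from a Dirichlet process and estimates the concentration parameter $\alpha$ from the sketch itself. We determine how far any data structure can improve this step. Consider $M$ tokens with $2\le\alpha\le M$, and $S\ge4\lceil\log_2(M+1)\rceil$ bits of memory, not counting hash functions. The largest Fisher information about $\log\alpha$ that a one-pass summary can retain is of order $\alpha\log(1+M\min\{S,\alpha\}/\alpha^2)$. The leading constant is one when the argument of the logarithm diverges. For summaries that ignore the order of the tokens, including the count-min sketch, the answer is of order $\min\{S,\alpha\log(1+M/\alpha)\}$. Order therefore matters, although the data are exchangeable. For $M$ documents from a stable beta process with discount $d\in(0,1)$, and memory between the same logarithmic floor and $M^d$, the local minimax rate for estimating $d$ is $(MS)^{-d/(2+2d)}$. All three bounds are attained by hashed bitmaps sized using a rough value of the parameter.

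## 1 Introduction

A sketch stores approximate statistics of a stream that is too large to keep. Cai, Mitzenmacher and Adams [4] showed that a Dirichlet process prior turns a counter of the count-min sketch [6] into a posterior distribution for the frequency of a token. That posterior depends on a concentration parameter $\alpha$. Since the stream has been discarded, they estimate $\alpha$ from the counters. For streams of documents they propose a stable beta process, whose parameters must also be learned.

Later work has broadened the priors and the queries [3, 8, 9]. It fits the prior by likelihood, by simulation, or from a stored portion of the stream. To our knowledge, there is no bound on how accurately any sketch could do this. The question has two parts. First, how much does a given amount of memory limit what can be learned about the prior? Second, is anything lost by using a structure that, like the count-min sketch, ignores the order of arrival? Exchangeability suggests that nothing is.

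Here we answer both questions. An order-invariant summary retains $O(1)$ units of Fisher information per bit, however long the stream. A summary that uses the order can retain far more. If $M=\alpha^t$ and $S=\alpha^s$, with $t>1$ and $0<s\le1$, the best one-pass summary keeps a fraction
$$\frac{\max\{t+s-2,\,0\}}{t-1}$$
of the information in the stream as $\alpha\to\infty$. Every order-invariant summary keeps a vanishing fraction. The main work is a lower bound on estimation error that loses no logarithmic factor and remains tight when tokens recur many times.

Section 2 defines the model and reviews related bounds. Section 3 treats the Dirichlet process, and Section 4 treats documents and power laws. The longer proofs are in the appendices.

## 2 Sketches and Bounded-Memory Summaries

An *$S$-bit summary* of a stream $x_1,\dots,x_M$ is a sequence of states
$$Z_m=U_m(Z_{m-1},x_m),$$
each taking at most $2^S$ values, with $Z_0$ fixed. The maps $U_m$ are arbitrary measurable functions. They may depend on a random seed, such as a collection of hash functions, which is not charged to memory and is visible to the estimator. For impossibility results we condition on the seed.

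A summary is *order-invariant* if, for each seed, $Z_M$ is a symmetric function of $x_1,\dots,x_M$. A count-min sketch with $N$ rows of $J$ counters is order-invariant, with $S=NJ\lceil\log_2(M+1)\rceil$. So is any mergeable sketch whose value does not depend on how the stream is divided and recombined.

Several lines of work bound the accuracy of such summaries. Woodruff [16] proved average-case space bounds for counting distinct elements drawn uniformly from an unknown set. Pettie and Wang [14] measure cardinality sketches by Fisher information per bit. They obtain sharp constants for the subclass of linearizable sketches; see also [12]. Trade-offs between samples and memory are known for collision probability [5] and uniformity testing [7], and have been studied for entropy [1, 2]. These results concern other parameters and other families of streams. The priors considered here have infinitely many tokens, spread over all scales of frequency, and we need the contribution of every scale.

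We borrow two ideas. From Diakonikolas, Gouleakis, Kane and Rao [7] we take the observation that an $S$-bit state knows only $S$ bits in total about many independent coordinates. From Hadar, Liu, Polyanskiy and Shayevitz [11] we take the fact that an $S$-bit message carries $O(S)$ Fisher information about a correlation, together with the use of shared randomness to reduce to the uncorrelated case.

Logarithms are natural unless a base is shown. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ denote or hide absolute constants, except in the document model.

## 3 Learning the Dirichlet Process Prior from a Sketch

We first give a data structure and then show that it cannot be improved. Throughout this section,
$$2\le\alpha\le M,\qquad S\ge4\lceil\log_2(M+1)\rceil,\qquad S\text{ an integer}.\tag{1}$$

### 3.1 The Dirichlet Process

The tokens are drawn independently from a random measure with law $\mathrm{DP}(G,\alpha)$, where $G$ is continuous. Let $K_m$ be the number of distinct tokens among the first $m$. The likelihood depends on $\alpha$ only through $\alpha^{K_M}\Gamma(\alpha)/\Gamma(\alpha+M)$ [10]. Hence the Fisher information about $\log\alpha$ in the final state is
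$$\mathcal I(Z_M)=\sum_z\frac{(\alpha\,\partial_\alpha\Pr(Z_M=z))^2}{\Pr(Z_M=z)}=\operatorname{Var}\big(\mathbb E[K_M\mid Z_M]\big).\tag{2}$$
Let $\mathcal I^*$ be its supremum over $S$-bit summaries, and $\mathcal I^*_{\rm sym}$ its supremum over order-invariant ones.

The mean and variance of $K_m$ are
$$\mu_m=\sum_{i=0}^{m-1}\frac{\alpha}{\alpha+i},\qquad \sigma_m^2=\sum_{i=0}^{m-1}\frac{\alpha i}{(\alpha+i)^2}.$$
Comparison with integrals gives
$$0\le\mu_m-\alpha\log(1+m/\alpha)\le1,\qquad \mu_m-\alpha-1\le\sigma_m^2\le\mu_m-1.\tag{3}$$
Also $\sigma_m^2\asymp\mu_m$ when $m\ge\alpha$, since the terms with $i\ge\alpha/4$ make up a constant share of $\mu_m$. The entire stream has information $\sigma_M^2\le\alpha\log(1+M/\alpha)$.

### 3.2 A Rotating Bitmap

Choose $J$ disjoint buckets of tokens, each of $G$-measure $q\le1/2$. This is the idealized hashing of [4]. Divide the stream into epochs of $m$ tokens, and assign at most $s$ buckets to each epoch. All buckets can be assigned if $\lceil J/s\rceil m\le M$.

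During its epoch, a bucket has one bit that records whether it has been hit. When the epoch ends, the number of set bits is added to a counter $W$ and the bitmap is cleared. This is linear counting [15], applied to a different part of the token space in each epoch. It uses $s$ bits, the counter and a clock.

**Proposition 1.** *If $q\mu_m\le1$, then $\mathcal I(W)\ge Jq\,(1-q\mu_m)\,\sigma_m^4/\mu_m$.*

*Proof.* A bucket stays empty during its epoch with probability
$$\pi=\prod_{i<m}\frac{\alpha(1-q)+i}{\alpha+i}\ge1-q\mu_m,$$
and
$$-\alpha\,\partial_\alpha\log\pi=\sum_{i<m}\frac{q\alpha i}{(\alpha+i)(\alpha(1-q)+i)}\ge q\sigma_m^2 .$$
Two buckets with masses $p_1,p_2$ both stay empty with probability at most $\mathbb E[(1-p_1)^m(1-p_2)^m]$, whether or not they share an epoch. The ratio $p_2/(1-p_1)$ is independent of $p_1$, so $\mathbb E[(1-p_2)^m\mid p_1]$ increases with $p_1$. The joint probability is therefore at most $\pi^2$, and $\operatorname{Var}W\le J\pi(1-\pi)$. The Cramér–Rao inequality gives
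$$\mathcal I(W)\ge\frac{(J\pi q\sigma_m^2)^2}{J\pi(1-\pi)},$$
which implies the claim. $\square$

Define
$$X:=\frac{M\min\{S,\alpha\}}{\alpha^2},$$
and let $s=\lfloor\min\{S,\alpha\}/2\rfloor$, so that the structure fits in $S$ bits. We use three designs.

1. Take $m=\lceil\alpha\rceil$, $q=1/(2m)$ and $J=\min\{2m,s\lfloor M/m\rfloor\}$. The information is at least of order $\alpha\min\{1,X\}$.
2. For $X$ above a large constant, put $L=\log X$ and $R=\lceil\alpha L^2/s\rceil$. Take $J=Rs$, $q=1/J$ and $m=\lfloor M/R\rfloor$. Then $m/\alpha\asymp X/L^2$, so $\mu_m=\alpha(L-2\log L+O(1))$ and $q\mu_m=O(1/L)$. By (3), the information is at least $\alpha(L-2\log L-C)$.
3. Use one epoch, with $m=M$, $q=1/\lceil2\mu_M\rceil$ and $J=\min\{S,1/q\}$, and keep only the bitmap. This summary is order-invariant, and its information is at least of order $\min\{S,\mu_M\}$.

Each design satisfies the same estimates at every $\alpha'\in[\alpha/2,\alpha]$ with $\alpha'\ge2$. A guess within a factor of two is thus enough to size it.

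### 3.3 The Limit for One-Pass Summaries

Rotation helps because a frequent token can be examined in a short part of the stream, after which its memory can be reused. The next lemma shows that this is the only possible gain. In it, increasing a rate $\theta_v$ by $\epsilon\theta_vw_v$ has score $w_v(N_v-\theta_v)$, and the condition on $w_v$ says that the mean rate does not change.

**Lemma 1.** *Let $\theta_1,\dots,\theta_n$ be independent random variables in $(0,\tau]$. Let $w_v=w_v(\theta_v)$ satisfy $|w_v|\le1$ and $\mathbb E[\theta_vw_v]=0$. Given $\theta$, let the tokens arrive on $[0,1]$ as independent Poisson processes with rates $\theta_v$, and let $N_v$ count the arrivals of $v$.*

*Divide $[0,1]$ into $T\ge\tau$ equal cells. Let $Z_0$ be fixed. Let $Z_k$ take at most $2^S$ values, with $S\ge1$, and be a function of $Z_{k-1}$, the arrivals in cell $k$, and fresh independent randomness. Then*
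$$\Big\|\,\mathbb E\Big[\sum_vw_v(N_v-\theta_v)\,\Big|\,Z_T\Big]\Big\|_2^2\le C\Big(\tau S+\frac{n\tau^2}{T}\Big).$$

The proof is in Appendix A. Informally, tokens that appear about $\tau$ times or fewer yield $O(\tau S)$ information in total. The Dirichlet process has about $\alpha$ tokens per unit of log-frequency, up to frequency $M/\alpha$. When $S\le\alpha$, only frequencies between $\alpha/S$ and $M/\alpha$ can be used fully, and that range has logarithmic length $\log X$.

**Theorem 1.** *Under (1),*
$$\mathcal I^*\asymp\alpha\log(1+X).$$
*Moreover, for $X\ge2$,*
$$\mathcal I^*=\alpha\big(\log X+O(\sqrt{\log X})\big).$$

Designs 1 and 2 show that this much information is attainable. Appendix C shows that no summary retains more.

### 3.4 The Limit for Order-Invariant Summaries

An order-invariant summary cannot reuse its memory in this way.

**Theorem 2.** *Under (1),*
$$\mathcal I^*_{\rm sym}\asymp\min\{S,\ \alpha\log(1+M/\alpha)\}.$$

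Design 3 attains the bound, and the converse is in Appendix D. The two theorems and (3) give the following comparison.

**Corollary 1.** *Fix $t>1$ and $0<s\le1$. Let $M=\lceil\alpha^t\rceil$ and $S=\lceil\alpha^s\rceil$. As $\alpha\to\infty$,*
$$\frac{\mathcal I^*}{\sigma_M^2}\to\frac{\max\{t+s-2,0\}}{t-1},\qquad\frac{\mathcal I^*_{\rm sym}}{\sigma_M^2}\to0.$$

### 3.5 Discussion

**Empirical Bayes from the count-min sketch.** An $N\times J$ count-min sketch holds $O(NJ\log M)$ information about $\log\alpha$. This applies to the exact joint likelihood of the rows, and hence to the product likelihood used in [4, Section 3.3]. When $S\le\alpha$ and $X\le1$, a rotating bitmap with the same $S$ bits retains at least order $M/\alpha$ times as much information as any order-invariant summary.

**Parallel sketching.** Fix $\alpha$ and let $M\to\infty$. One pass with $4\lceil\log_2(M+1)\rceil$ bits retains a fraction $1-o(1)$ of the information. An order-invariant summary needs $\Omega(\alpha\log M)$ bits to retain a constant fraction. The ability to merge sketches in any order therefore costs a factor of order $\alpha$ in memory.

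**Counting distinct tokens.** By (2), the least mean squared error for estimating $K_M$ with $S$ bits and known $\alpha$ is exactly $\sigma_M^2-\mathcal I^*$. For $S\le\alpha$ and $X\ge2$, it equals $\alpha\big(\log(\alpha/S)+O(\sqrt{\log M})\big)$. This bounds the Bayes risk of cardinality recovery [3, 9] over all sketches.

## 4 Sketching Beta-Bernoulli Process Streams

We now turn to the document model of [4, Section 4]. Token probabilities $p$ form a Poisson process with intensity
$$\gamma\,\frac{\Gamma(1+\alpha)}{\Gamma(1-d)\Gamma(\alpha+d)}\,p^{-1-d}(1-p)^{\alpha+d-1}\,dp,$$
and token labels are drawn independently from $G$. Each of $M$ documents contains each token independently with its probability. The summary is updated once per document, by an arbitrary function of its state and that document.

There are of order $M^d$ distinct tokens, and we wish to estimate the exponent $d$. Fix $\alpha>0$, $\gamma_0>0$ and $d_0\in(0,1)$, and let
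$$\Theta_M=\{(\gamma,d):\gamma_0/2\le\gamma\le2\gamma_0,\ |d-d_0|\le1/\log M\}.$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $(\alpha,\gamma_0,d_0)$, such that the following holds for all sufficiently large $M$. Let $4\lceil\log_2(M+1)\rceil\le S\le M^{d_0}$, and put*
$$\varepsilon=(MS)^{-d_0/(2+2d_0)}.$$
*Some $S$-bit summary estimates $d$ to within $C\varepsilon$ with probability at least $2/3$ at every point of $\Theta_M$. No $S$-bit summary does so with $c\varepsilon$ in place of $C\varepsilon$.*

The proof is in Appendix E. At $S=M^{d_0}$ the rate is $M^{-d_0/2}$, the inverse square root of the number of distinct tokens. With logarithmic memory the error still decreases polynomially in $M$, but its exponent is smaller by the factor $1+d_0$.

## 5 Conclusions and Future Work

We have determined how much a bounded-memory summary can learn about the concentration of a Dirichlet process and the discount of a stable beta process. The results concern the prior's parameters and the number of distinct tokens. They do not bound the error of individual frequency queries.

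Several questions remain. The constant in Theorem 2 is unknown, as is the constant in Theorem 1 for bounded $X$. The conservative update depends on order, so only Theorem 1 applies to it, and we do not know whether it can exceed the bound of Theorem 2. It would also be useful to attain the bounds with explicit small hash families.

## References

[1] M. Aliakbarpour, A. McGregor, J. Nelson and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. arXiv:2205.09804, 2022.

[2] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.

[3] M. Beraha, S. Favaro and M. Sesia. Random measure priors in Bayesian recovery from sketches, arXiv:2303.15029; A smoothed-Bayesian approach to frequency recovery from sketched data, arXiv:2309.15408.

[4] D. Cai, M. Mitzenmacher and R. P. Adams. A Bayesian nonparametric view on count-min sketch. NeurIPS, 2018.

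[5] M. Crouch, A. McGregor, G. Valiant and D. P. Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA, 2016.

[6] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

[7] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

[8] E. Dolera, S. Favaro and S. Peluchetti. Learning-augmented count-min sketches via Bayesian nonparametrics. arXiv:2102.04462.

[9] S. Favaro and M. Sesia. Bayesian nonparametric estimation of coverage probabilities and distinct counts from sketched data. arXiv:2209.02135.

[10] W. J. Ewens. The sampling theory of selectively neutral alleles. *Theoretical Population Biology*, 1972.

[11] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

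[12] B. Jiang, X. Wang and T. Yao. Fixed-capacity limits of linearizable mergeable cardinality sketches: tight bounds and CapPCSA. arXiv:2611.40912, 2026.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. STOC, 2021.

[15] K.-Y. Whang, B. T. Vander-Zanden and H. M. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM Transactions on Database Systems*, 1990.

[16] D. P. Woodruff. The average-case complexity of counting distinct elements. ICDT, 2009.

## A Proof of Lemma 1

We repeatedly use the following fact. If $Y_v$ are independent, centered and bounded by $a$ in absolute value, and $Z$ takes at most $2^S$ values, then
$$\sum_v\mathbb E\big(\mathbb E[Y_v\mid Z]\big)^2\le2a^2S\log2.\tag{A.1}$$
Indeed, Pinsker's inequality bounds each term by $2a^2$ times the mutual information between $Y_v$ and $Z$. By independence, these mutual informations sum to at most the entropy of $Z$.

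Condition on the fresh randomness, so that the updates are deterministic. Group the cells into consecutive *blocks* of length at most $1/\tau$. Use one block if $\tau\le1$, and at most $3\tau$ blocks otherwise.

For an interval $D$ inside a block, let $x$ count the arrivals of $v$ in $D$, and let $\lambda=\theta_v|D|\le1$. Define
$$e_v(D)=e^\lambda\mathbb 1[x=0],\qquad h_v(D)=e^\lambda\big(\mathbb 1[x=1]-\lambda\mathbb 1[x=0]\big),\qquad r_v(D)=x-\lambda-h_v(D).$$
Given $\theta$, the variables $e_v-1$, $h_v$ and $r_v$ are centered, and the first two are bounded by 3. Their second moments are
$$e^\lambda-1\le2\lambda,\qquad e^\lambda(\lambda+\lambda^2)\le6\lambda,\qquad (e^\lambda-1)\lambda+e^\lambda\lambda^2\le5\lambda^2,$$
respectively. For adjacent intervals in a block,
$$h_v(D\cup D')=h_v(D)e_v(D')+e_v(D)h_v(D').$$
Consequently
$$r_v(D\cup D')-r_v(D)=r_v(D')-h_v(D)\big(e_v(D')-1\big)-\big(e_v(D)-1\big)h_v(D').\tag{A.2}$$

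The score in the lemma equals $R_T+\sum_BH_B$, where $B$ ranges over blocks and
$$R_k=\sum_B\sum_vw_v\,r_v(B\cap[0,k/T]),\qquad H_B=\sum_vw_v\,h_v(B).$$
We bound the two parts separately.

**The remainder.** Condition on $\theta$, and let $u_k=\mathbb E(\mathbb E[R_k\mid Z_k])^2$. Let $D'$ be cell $k$ and $D$ the preceding part of its block. Set
$$\bar h_v=\mathbb E[h_v(D)\mid Z_{k-1}],\qquad\bar e_v=\mathbb E[e_v(D)-1\mid Z_{k-1}].$$
The arrivals in $D'$ are independent of the past. By (A.2), the expectation of $R_k$ given these arrivals and $Z_{k-1}$ is
$$\mathbb E[R_{k-1}\mid Z_{k-1}]+\sum_vw_v\Big[r_v(D')-\bar h_v\big(e_v(D')-1\big)-\bar e_vh_v(D')\Big].$$
Given $Z_{k-1}$, the brackets are independent and centered. Since $Z_k$ is a function of the conditioning variables, Jensen's inequality and (A.1) give
$$u_k-u_{k-1}\le C\sum_v\Big(\frac{\tau^2}{T^2}+\frac\tau T\,\mathbb E[\bar h_v^2+\bar e_v^2]\Big)\le C\Big(\frac{n\tau^2}{T^2}+\frac{\tau S}T\Big).$$
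Hence $u_T\le C(\tau S+n\tau^2/T)$ for every $\theta$.

**One block.** Fix $B$ and put $y_v=\theta_v|B|\le1$. We generate the arrivals in $B$ as follows. Independently *mark* each token with probability $y_v/2$. A marked token receives a uniform time in $B$ and a fair sign $\xi_v$. It arrives once, at that time, if $\xi_v=1$, and does not arrive otherwise.

An unmarked token draws its count from the normalized residual law $\mathrm{Pois}(y_v)-(y_v/4)(\delta_0+\delta_1)$, with independent uniform times. The residual is nonnegative because $y/4\le ye^{-y}\le e^{-y}$ for $y\le1$. The arrivals have the correct law, and Bayes' rule gives
$$H_B=4\,\mathbb E\Big[\sum_{v\text{ marked}}w_v\xi_v\,\Big|\,\text{arrivals in }B,\ \theta\Big].\tag{A.3}$$

Let $\mathcal L$ record the marked tokens, their times, and the arrivals of the unmarked tokens. The arrivals are a function of $(\mathcal L,\xi)$, and the signs are independent and fair given $(\mathcal L,\theta)$. Given $(\mathcal L,\xi)$, the rates of the marked tokens are independent with size-biased laws. Since $\mathbb E[\theta_vw_v]=0$, their weights $w_v$ are *independent and centered*.

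If $\tau\le1$, there is one block, and (A.3) now gives $\mathbb E[H_B\mid Z_T]=0$. This proves the lemma in that case.

Suppose $\tau>1$. Let $O_z$ be the state at the end of $B$ when the block is started in state $z$, and define
$$\Phi_{B,z}(\theta)=\mathbb E\big[(\mathbb E[H_B\mid O_z,\theta])^2\,\big|\,\theta\big].$$
Put $\bar\xi=\mathbb E[\xi\mid O_z,\mathcal L]$ and $Q=\mathbb E[\bar\xi\bar\xi^{\mathsf T}\mid\mathcal L]$, indexed by the marked tokens. Neither changes if we also condition on $\theta$. By (A.3), Jensen's inequality and (A.1),
$$\Phi_{B,z}(\theta)\le16\,\mathbb E[w^{\mathsf T}Qw\mid\theta],\qquad0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le2S\log2.$$
Let $g$ be an independent standard Gaussian vector. Given $\mathcal L$, Hoeffding's lemma yields
$$\mathbb Ee^{w^{\mathsf T}Qw/4}=\mathbb Ee^{\langle g,Q^{1/2}w\rangle/\sqrt2}\le\mathbb Ee^{g^{\mathsf T}Qg/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}\le2^S.$$
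Thus $\mathbb Ee^{\Phi_{B,z}/64}\le2^S$. Summing over the at most $2^S$ starting states and applying Jensen's inequality gives
$$\mathbb E\max_z\Phi_{B,z}(\theta)\le128\,S\log2.\tag{A.4}$$
The maximum accounts for anything the summary has learned about $\theta$ in earlier blocks.

**Combining blocks.** Let $\Pi$ list the states at the block boundaries. Given $\theta$, the blocks are independent, and specifying $\Pi$ imposes one constraint on each block separately. Hence $\mathbb E[H_B\mid\Pi,\theta]$ depends only on $\theta$ and the states at the two ends of $B$.

Given $\theta$, these variables are martingale differences. The conditional second moment for $B$ is $\Phi_{B,z}(\theta)$, where $z$ is its starting state. By (A.4),
$$\Big\|\mathbb E\Big[\sum_BH_B\,\Big|\,\Pi,\theta\Big]\Big\|_2^2\le C\tau S.$$
Conditioning on $Z_T$ alone can only reduce the norm of either part. The triangle inequality completes the proof. $\square$

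## B Poisson streams

A *Poisson stream* with intensity $\nu$ has tokens whose rates form a Poisson process with density $\nu(\theta)$ on $(0,\infty)$, where $\int\theta\nu<\infty$. Labels are independent with law $G$. Each token arrives on $[0,1]$ as a Poisson process with its own rate.

Let $Z$ be a finite-valued output. Let $\varphi_z(\theta)$ be the change in $\Pr(Z=z)$ when one token with rate $\theta$ and a fresh label is added. Conditioning on its number of arrivals shows that $\varphi_z(0)=0$ and $|\varphi_z'|\le2$. For a signed density $f$ with $\int\theta|f|<\infty$, define the seminorm
$$\|f\|_Z^2=\sum_z\frac{(\int\varphi_zf)^2}{\Pr(Z=z)}.$$

The tokens that arrive at least once form a finite Poisson process. Along each smooth family of intensities below, differentiating its likelihood gives
$$\dot{\Pr}(Z=z)=\int\varphi_z\dot\nu$$
(the Poisson perturbation formula [13, Chapter 19]). Thus $\|\dot\nu\|_Z^2$ is the Fisher information in $Z$.

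We also use Mecke's equation [13, Chapter 4]. It says that the expected sum of a function over the points of a Poisson process equals the intensity integral of its expectation with one point added. It has two consequences.

First, for $h\in L^1(\nu)\cap L^2(\nu)$, we have $\int\varphi_zh\nu=\operatorname{Cov}(\mathbb 1[Z=z],\sum_vh(\theta_v))$. Therefore
$$\|h\nu\|_Z^2\le\int h^2\nu.\tag{B.1}$$

Second, for $w$ with $\int\theta|w|\nu<\infty$, Mecke's equation gives
$$\int\varphi_z'\,\theta w\nu=\mathbb E\Big[\mathbb 1[Z=z]\sum_vw(\theta_v)(N_v-\theta_v)\Big].$$
Define
$$[w]_Z=\Big\|\mathbb E\Big[\sum_vw(\theta_v)(N_v-\theta_v)\,\Big|\,Z\Big]\Big\|_2.$$
Integration by parts then shows that
$$\|(\theta w\nu)'\|_Z=[w]_Z.\tag{B.2}$$
We use (B.2) only for locally absolutely continuous $\theta w\nu$ with vanishing boundary terms.

The next lemma extends Lemma 1 to infinitely many scales. Given $\tau>0$, define for $j\in\mathbb Z$
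$$D_j=(\tau2^{j-1},\tau2^j],\qquad t_j=\int_{D_j}\theta\nu,\qquad a_j=\int_0^{\tau2^j}\theta w\nu,\qquad A_j=\sup_{D_j}|w|+\frac{|a_j|}{t_j}.$$

**Lemma 2.** *Suppose that $\int\theta|w|\nu<\infty$ and $\int\theta w\nu=0$. Suppose also that $A_j=O(1+|j|)$ for $j\le0$ and $A_j=O(2^{-j})$ for $j\ge1$.*

*(i) If $Z$ is the final value of an $S$-bit state updated at each arrival, then $[w]_Z^2=O(\tau S)$.*

*(ii) Suppose instead that the state is updated once per cell, with $T\ge4\tau$ cells. If $w=0$ beyond $2\tau$ and $\int_{D_j}\nu=O(n2^{-j})$ for $j\le2$, then $[w]_Z^2=O(\tau S+n\tau^2/T)$.*

*The implied constants depend only on those in the hypotheses.*

*Proof.* Define
$$w_j=w\,\mathbb 1_{D_j}+\frac{a_{j-1}}{t_{j-1}}\mathbb 1_{D_{j-1}}-\frac{a_j}{t_j}\mathbb 1_{D_j}.$$
Then $\int\theta w_j\nu=0$ and $|w_j|\le A_{j-1}+A_j$. Since $a_j\to0$ at both ends, $\sum_jw_j=w$ in $L^1(\theta\nu)$. As $Z$ has finitely many values, it follows that $[w]_Z\le\sum_j[w_j]_Z$.

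Condition on the number and labels of the tokens with rates in $D_{j-1}\cup D_j$, and on all other tokens and their arrivals. The remaining rates are independent, and Lemma 1 applies. With $n_j=\int_{D_{j-1}\cup D_j}\nu$, it gives
$$[w_j]_Z\le C(A_{j-1}+A_j)\Big(\sqrt{\tau2^jS}+\tau2^j\sqrt{n_j/T}\Big).$$
In case (i), let $T\to\infty$ for each $j$. In case (ii), only $j\le2$ contribute. In both cases the sum over $j$ converges to at most the stated order. $\square$

## C Proof of Theorem 1

Define
$$\nu_c(\theta)=\frac{\alpha e^{-\theta/c}}\theta,\qquad f_c(\theta)=\Big(1-\frac\theta c\Big)\nu_c(\theta).$$
Then $f_c$ is the derivative of $\nu_c$ with respect to $\log\alpha$ when the mean total rate $\alpha c$ is held fixed.

**Lemma 3.** *Let $\alpha,b>0$. For an $S$-bit state updated at each arrival of the Poisson stream with intensity $\nu_b$, we have $\|f_c\|_Z^2\le CcS$ when $0<c\le b/2$ and when $c=b$.*

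*Proof.* Write $u=\theta/c$ and $E_1(u)=\int_u^\infty e^{-x}x^{-1}dx$. Set
$$w(\theta)=e^{\theta/b}\big(E_1(u)-e^{-u}\big).$$
Direct calculation gives
$$f_c=-(\theta w\nu_b)',\qquad\int_0^\theta x\,w(x)\nu_b(x)\,dx=\alpha\theta E_1(u).$$
In particular, $\int\theta w\nu_b=0$. Take $\tau=c$. At the endpoint $\theta=c2^j$ we have $t_j\ge\alpha(\theta/2)e^{-\theta/b}$, so $|a_j|/t_j\le2e^{\theta/b}E_1(2^j)$.

We have $E_1(u)\le1+\log(1/u)$ for $u\le1$, and $E_1(u)\le e^{-u}/u$ for all $u>0$. Hence $A_j=O(1+|j|)$ for $j\le0$. If $c\le b/2$, then also $A_j=O(e^{-2^j/4})$ for $j\ge1$. Lemma 2(i) and (B.2) prove the claim in this case.

For $c=b$, the function $w$ does not decay: $uw=-u+O(1)$ for $u\ge1$. We remove this tail by splitting large rates into bounded pieces.

Give each token an exponential variable $\zeta$ of rate $u$, and independent variables $\ell_1,\ell_2,\dots$ uniform on $\{1,2\}$. Let $k$ be maximal with $\ell_1+\dots+\ell_k\le u$, and let $\rho=u-\sum_{i\le k}\ell_i$. The intensity of $(\zeta,\rho,k,\ell_1,\dots,\ell_k)$ is
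$$\alpha\,e^{-(1+\zeta)\rho}\Pr(\ell_1>\rho)\prod_{i\le k}\tfrac12e^{-(1+\zeta)\ell_i}\;d\zeta\,d\rho.$$
Given $(\zeta,\rho,k)$, the pieces $\ell_i$ are therefore independent, with odds $\kappa=e^{-(1+\zeta)}$ in favor of 2. Define
$$\psi(1)=\frac{3\kappa}{1-\kappa},\qquad\psi(2)=-\frac3{1-\kappa},\qquad w^\sharp(\theta)=\frac1u\,\mathbb E\Big[\sum_{i\le k}\psi(\ell_i)\,\Big|\,\theta\Big].$$
We have $|\psi|\le5$, and $\psi(\ell_i)$ is centered given $(\zeta,\rho,k)$. Thus $\int\theta w^\sharp\nu_b=0$.

Generate each token's arrivals by superposing processes of rates $b\ell_1,\dots,b\ell_k$ and $b\rho$. Only finitely many tokens have $k\ge1$. Condition on all labels, all triples $(\zeta,\rho,k)$, and the arrivals belonging to the remainders. Apply Lemma 1 to the pieces, with $\tau=2b$, weights $\psi(\ell_i)/(5\ell_i)$ and $T\to\infty$.

Given the token rates and their superposed arrivals, the expectation of the pieces' score is $\frac15\sum_vw^\sharp(\theta_v)(N_v-\theta_v)$. This holds because each arrival belongs to piece $i$ with probability $\ell_i/u$. Hence $[w^\sharp]_Z^2\le CbS$.

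Under the uniform law on $\{1,2\}$, the variable $\psi(\ell)+\ell$ has mean zero. Wald's identity at the stopping time $k+1$, given $(\theta,\zeta)$, yields $uw^\sharp=-u+O(1)$. Also $w^\sharp=0$ for $u<1$.

Thus $w-w^\sharp$ equals $w$ for $u<1$ and is $O(1/u)$ for $u\ge1$. Its integral against $\theta\nu_b$ vanishes. For $j\ge1$, its coefficients satisfy
$$|a_j|\le C\alpha b\,2^{-j}e^{-2^j},\qquad t_j\ge\alpha b\,e^{-2^j}.$$
Lemma 2(i) gives $[w-w^\sharp]_Z^2\le CbS$, and the triangle inequality completes the proof. $\square$

**Proof of the converse in Theorem 1.** If $S\ge\alpha$, then $\mathcal I^*\le\sigma_M^2\le\alpha\log(1+X)$, which suffices. Suppose $S<\alpha$. Then (1) implies $\alpha>16$ and $\log M\le\alpha$.

Take the Poisson stream with intensity $\nu_b$, where $b=2M/\alpha$. Its rates form a gamma process. Their normalization has law $\mathrm{DP}(G,\alpha)$ and is independent of their sum. Consequently, given any total number of arrivals, the sequence of labels is a Dirichlet process stream of that length.

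The number of arrivals has mean $2M$ and variance $2M+4M^2/\alpha$. By Chebyshev's inequality, it is at least $M$ with probability $p\ge1-6/\alpha$.

Run the summary on the first $M$ arrivals, using an additional counter. Let $Z=Z_M$ if there are enough arrivals, and let $Z$ be a failure symbol otherwise. This takes at most $2S$ bits. Since $\Pr(Z=z)=p\Pr(Z_M=z)$, differentiation gives
$$\|f_b\|_Z^2\ge\frac{\dot p^2}p+p\,\mathcal I(Z_M)\ge p\,\mathcal I(Z_M).\tag{C.1}$$

If $X\le2$, Lemma 3 gives $\|f_b\|_Z^2\le CbS=2C\alpha X$, as required.

If $X\ge2$, take $c=b/X$. Lemma 3 gives $\|f_c\|_Z^2\le C\alpha$. Moreover $f_b-f_c=h\nu_b$, where, with $u=\theta/b$,
$$h=(1-u)-(1-Xu)e^{-(X-1)u}.$$
On $u\le1/X$ we have $|h|\le CXu$, which contributes $O(\alpha)$ to $\int h^2\nu_b$. On $u>1/X$, the first term of $h$ has squared $L^2(\nu_b)$ norm at most $\alpha(\log X+C)$, and the second has squared norm $O(\alpha)$. By (B.1),
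$$\|f_b\|_Z\le\sqrt{\alpha\log X}+C\sqrt\alpha.$$
Finally, $1/p\le1+12/\alpha$ and $\log X\le\log M\le\alpha$. Therefore (C.1) gives $\mathcal I(Z_M)\le\alpha(\log X+C\sqrt{\log X})$. $\square$

## D Proof of Theorem 2

The bound $\alpha\log(1+M/\alpha)$ follows from (3). It also implies $\mathcal I(Z_M)\le CS$ when $\alpha<4$. It remains to prove $\mathcal I(Z_M)\le CS$ for $\alpha\ge4$.

Take the Poisson stream with intensity $\nu_b$, now with $b=M/\alpha$. Its length is negative binomial. By Stirling's formula, it equals $M$ with probability
$$p=\frac{\Gamma(\alpha+M)}{\Gamma(\alpha)M!}\,\frac{\alpha^\alpha M^M}{(\alpha+M)^{\alpha+M}}\asymp\frac1{b\sqrt\alpha}.$$
Let $F_z$ be the event that the length is $M$ and $Z_M=z$. Define $\varphi_z$ and the seminorm $\|\cdot\|$ as in Appendix B, using only the events $F_z$. As in (C.1),
$$\|f_b\|^2\ge p\,\mathcal I(Z_M).$$
By order invariance, we may feed the arrivals to the summary in any order. We keep a counter that saturates at $M+1$, for a total of at most $2S$ bits.

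**Fixing the length.** We will split the stream into a main part and an independent *reserve*. The reserve's length will have all point probabilities at most $Cp$. Suppose that $\int\varphi_zf=\mathbb E[U\mathbb 1_{F_z}]$ for all $z$, where $U$ depends only on the main part. The Cauchy–Schwarz inequality gives
$$\|f\|^2\le\mathbb E\big[U^2\mathbb 1[\text{length}=M]\big]\le Cp\,\mathbb EU^2.\tag{D.1}$$

A reserve has the required property if its intensity dominates $\nu_{b/4}$ or $\nu_b/4$. In either case its length contains an independent Poisson summand whose mean is gamma distributed with density at most $C/(b\sqrt\alpha)$. Point probabilities of such a mixed Poisson variable are bounded by the supremum of the mixing density.

**Decomposing the derivative.** Put
$$g_c=\nu_b-\nu_c-\Big(1-\frac cb\Big)\frac\theta b\,\nu_b.$$
Since $\partial_c(\nu_c/c)=-f_c/c^2$,
$$f_b=2g_{b/4}-g_{b/2}+\frac b2\int_{b/4}^{b/2}f_c\,\frac{dc}{c^2}.\tag{D.2}$$
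The weights in the integral have total mass one. We show that each $g_c$ and $f_c$ on the right has squared seminorm at most $CpS$.

**Frequent tokens.** Let $c\in\{b/4,b/2\}$ and $b_0=b/c-1\in\{1,3\}$. Consider an auxiliary Poisson stream with intensity $\alpha'\theta^{-1}e^{-\theta/b'}$, where $b'=b_0\alpha/\alpha'$. Its tokens with exactly $k$ arrivals have intensity $\alpha'(b'/(1+b'))^k/k$.

Replace each arrival by a Poisson batch of copies, with an independent exponential mean whose expectation is $c$. A token with $k$ arrivals then acquires a gamma rate with shape $k$ and scale $c$. Summing over $k$, the resulting intensity of rates is
$$\alpha'\theta^{-1}\big(e^{-\theta/(c(1+b'))}-e^{-\theta/c}\big).$$
At $\alpha'=\alpha$ this is $\nu_b-\nu_c$, and its derivative in $\log\alpha'$ is $g_c$.

Feed these batches first, followed by a reserve with fixed intensity $\nu_c$. Let $U$ be the score of the state reached before the reserve. Then $\int\varphi_zg_c=\mathbb E[U\mathbb 1_{F_z}]$. Lemma 3, applied to the auxiliary stream, gives $\mathbb EU^2\le Cb_0S$. By (D.1), $\|g_c\|^2\le CpS$.

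**The remaining scales.** Let $0<\epsilon<c\le b/2$. Form a finite Poisson pool of labeled tokens with scales $a\in(\epsilon,c)$ and intensity $\alpha\,da/a$. Each token has two independent Poisson batches, whose means are independent exponentials with expectation $a$. It also has two fair signs $\xi_v,\xi_v'$. A batch is included when its sign is positive.

We use the identities
$$\alpha\int_0^c\frac{e^{-\theta/a}}{a}\frac{da}a=\nu_c,\qquad\alpha\int_0^c\frac{\theta e^{-\theta/a}}{a^2}\frac{da}a=\Big(1+\frac\theta c\Big)\nu_c.\tag{D.3}$$
They show that the pool's intensity of positive rates is at most
$$\Big(\frac34+\frac\theta{4c}\Big)\nu_c\le\frac34\,\nu_b.$$
We can therefore complete the stream with a reserve whose intensity dominates $\nu_b/4$. Mecke's equation and (D.3) also give
$$\int\varphi_z(f_c-f_\epsilon)=-4\,\mathbb E\big[\mathbb 1_{F_z}\langle\xi,\xi'\rangle\big].$$

Let $\mathcal L$ record the pool and the sizes of all its batches. Feed the batches selected by $\xi$ first, reaching a state $Y$. The events $F_z$ depend on $\xi$ only through $Y$. We may thus replace $-4\langle\xi,\xi'\rangle$ by
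$$U=-4\big\langle\mathbb E[\xi\mid Y,\mathcal L],\xi'\big\rangle.$$
The signs $\xi'$ are independent and fair given $(Y,\mathcal L)$, so (A.1) gives $\mathbb EU^2\le CS$. By (D.1), $\|f_c-f_\epsilon\|^2\le CpS$.

Since $\int\theta|f_\epsilon|\to0$, letting $\epsilon\to0$ gives $\|f_c\|^2\le CpS$. Now (D.2) yields $p\,\mathcal I(Z_M)\le CpS$. $\square$

## E Proof of Theorem 3

Constants here may depend on $(\alpha,\gamma_0,d_0)$. Put $n=\varepsilon^{-2}$, and note that $S\le n\le M^{d_0}$.

**The estimator.** Use a rotating bitmap with $J=\lceil n\rceil$ buckets of equal measure and $s=\lfloor S/4\rfloor$ active bits. There are $R=\lceil J/s\rceil$ epochs of $2m$ documents, where $m=\lfloor M/(2R)\rfloor$. Then $m\asymp MS/n$, so $m^d\asymp n$ uniformly over $\Theta_M$.

For $k=1,2$, let $W_k$ count the buckets hit during the first $km$ documents of their epoch. The bitmap, two counters and a clock fit in $S$ bits.

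The expected number of distinct tokens in $m$ documents is
$$\Lambda_m=\frac{\gamma\,\Gamma(1+\alpha)}{\Gamma(\alpha+d)}\sum_{i<m}\frac{\Gamma(i+\alpha+d)}{\Gamma(i+1+\alpha)}=\frac{\gamma\,\Gamma(1+\alpha)}{d\,\Gamma(\alpha+d)}\,m^d+O(1).$$
The sum telescopes, because its terms are increments of $\Gamma(i+\alpha+d)/(d\,\Gamma(i+\alpha))$.

Different buckets contain independent Poisson populations. Hence $W_k$ is binomial with $J$ trials and success probability $1-e^{-\Lambda_{km}/J}$, which is bounded away from zero and one. By Chebyshev's inequality, both estimates
$$\hat\Lambda_k=-J\log(1-W_k/J)$$
have relative error $O(n^{-1/2})$ with probability at least $2/3$. On that event,
$$\hat d=\log_2(\hat\Lambda_2/\hat\Lambda_1)=d+O(n^{-1/2}).$$

**The converse.** Give a token of probability $p$ the rate $\theta=-M\log(1-p)$. Include it in document $k$ when it arrives in the $k$th of $T=M$ equal cells. This reproduces the document model. With $o(\theta)=e^{\theta/M}-1$, the intensity is
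$$\nu(\theta)=\frac{\gamma\,\Gamma(1+\alpha)}{M\,\Gamma(1-d)\Gamma(\alpha+d)}\,o(\theta)^{-1-d}e^{-(\alpha-1)\theta/M}.$$
Set $\tau=(M^{d_0}/S)^{1/(1+d_0)}$. Then
$$1\le\tau\le\sqrt M,\qquad(M/\tau)^{d_0}=\tau S=n.$$

Starting from $(\gamma_0,d_0)$, follow the path that multiplies $\nu$ by $(o(\theta)/o(\tau))^{-(d-d_0)}$, for $|d-d_0|\le\varepsilon$. This is a stable beta process with discount $d$. Its mass parameter tends uniformly to $\gamma_0$, because $\varepsilon\log M\to0$. The path therefore lies in $\Theta_M$ for large $M$.

Along the path, $\dot\nu=h_0\nu$ with $h_0=-\log(o(\theta)/o(\tau))$. For $\theta\le M$,
$$\nu(\theta)\asymp\frac n\tau\Big(\frac\theta\tau\Big)^{-1-d},\qquad|h_0(\theta)|\le C+|\log(\theta/\tau)|.$$
Beyond $M$, the intensity decays as $M^{-1}e^{-(\alpha+d)\theta/M}$, and $|h_0|\le C(\log M+\theta/M)$. It follows that
$$\int_\tau^\infty h_0^2\nu=O(n),\qquad\kappa:=\int_0^\tau\theta h_0\nu=O(n\tau).$$

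Let $\chi$ be the symmetric triangular probability density on $[\tau,2\tau]$. Define $w$ by
$$\theta w\nu=\begin{cases}\int_\theta^\tau h_0\nu,&\theta\le\tau,\\[2pt]-\kappa\chi(\theta),&\theta>\tau.\end{cases}$$
Then $\int\theta w\nu=0$ and
$$\dot\nu=-(\theta w\nu)'+h\nu,\qquad h\nu=(h_0\nu-\kappa\chi')\,\mathbb 1[\theta>\tau].$$
Since $|\kappa\chi'|\le C\nu$ on $[\tau,2\tau]$, we have $\int h^2\nu=O(n)$.

On $(0,2\tau]$, the estimates above give $|w|\le C(1+|\log(\theta/\tau)|)$, and $w$ vanishes beyond $2\tau$. For $j\le2$,
$$t_j\asymp n\tau2^{j(1-d)},\qquad|a_j|\le C(1+|j|)\,t_j,\qquad\int_{D_j}\nu\le Cn2^{-j}.$$
Lemma 2(ii), (B.1) and (B.2) now bound the Fisher information about $d$ along the path by
$$C\big(n+\tau S+n\tau^2/M\big)\le C'n.$$

The $\ell_1$ norm of the derivative of a law is at most the square root of its Fisher information. The laws of the final state at $d_0$ and $d_0+3c\varepsilon$ are therefore within total variation distance $O(c)$. For a sufficiently small constant $c$, this distance is below $1/3$. An estimator accurate to $c\varepsilon$ with probability $2/3$ at both points would force it to be at least $1/3$, a contradiction. $\square$
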